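# The exact range of weights for $T$-mappings of strictly pseudononspreading mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous method of Che and Li for split equality problems rests on a lemma stated for Banach spaces but proved with inner products. It says that, when $\lambda_i+\rho_i<1$, the $T$-mapping with weights $\lambda_i$ of finitely many $\rho_i$-strictly pseudononspreading mappings with a common fixed point is quasi-nonexpansive and fixes only their common fixed points. Reading the inner product in the definition through the duality mapping, we find the threshold $m_X(\lambda)$ that replaces $1-\lambda$ in every real Banach space $X$ of dimension at least two. If $\rho_i<m_X(\lambda_i)$, both conclusions hold, and the Mann iteration of the $T$-mapping converges weakly provided the domain is closed and $X$ has Opial's property. If $\rho>m_X(\lambda)$, some finite families with these parameters produce spurious fixed points, and others produce geometric divergence. It follows that the condition $\lambda_i+\rho_i<1$ is sufficient only in Hilbert spaces, and that some $\rho>0$ is allowed exactly when $X$ is 2-uniformly convex. In $L^p$ the threshold is $(p-1)(1-\lambda)$ for $1\le p\le2$ and zero for $p>2$.

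**MSC:** 47H09; 47J25; 46B20; 46C15

**Keywords:** fixed point; $T$-mapping; strictly pseudononspreading mapping; uniform convexity; characterization of Hilbert spaces

## 1 Introduction

Iterative methods for feasibility problems often begin by merging many constraints into one fixed point equation. An example is the split equality problem of Moudafi [1], which Moudafi and Al-Shemas [2] studied in the form
$$x\in F(U),\quad y\in F(T),\quad Ax=By.$$
Che and Li [3] treated it for two finite families of strictly pseudononspreading mappings. They merged each family by a construction of Kangtunyakarn and Suantai [4]. With the notation $S[\lambda]=(1-\lambda)I+\lambda S$, this is the *$T$-mapping*
$$T=T_N[\lambda_N]\cdots T_2[\lambda_2]\,T_1[\lambda_1],\qquad 0<\lambda_i<1. \tag{1.1}$$
Their algorithm combines a gradient step for the equation $Ax=By$ with the Mann iteration
$$x_{k+1}=a_kx_k+(1-a_k)Tx_k,\qquad a_k\in[a,b]\subset(0,1). \tag{1.2}$$
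The reduction is justified by [3, Lemma 2.2]. For $\rho_i$-strictly pseudononspreading self-mappings $T_i$ of a convex set with a common fixed point, it asserts that
$$\lambda_i+\rho_i<1\ \text{ for all } i\quad\Longrightarrow\quad F(T)=\bigcap_{i=1}^NF(T_i)\ \text{ and $T$ is quasi-nonexpansive}. \tag{1.3}$$
The lemma is stated in a real Banach space, while its proof and its use in [3] concern Hilbert spaces.

In Hilbert spaces the bound $\lambda\le1-\rho$ goes back to Browder and Petryshyn [5]. It also applies to demicontractive mappings [6, 7], and hence to the strictly pseudononspreading mappings of Osilike and Isiogugu [8] that have a fixed point. Recent accounts are given by Berinde [9] and Cegielski [10].

In strictly convex Banach spaces, the fixed point identity for nonexpansive families is proved in [4]. Much other work changes the defining inequalities to suit the geometry; see [11] for nonspreading mappings and [12] for strict pseudocontractions. For the unchanged norm inequality, Berinde and Păcurar [13] note that strict pseudocontractions need not coincide with the mappings having a nonexpansive relaxation. In a 2-uniformly convex space, Xu's inequality [14] immediately gives the sufficient condition $\rho<c(X)(1-\lambda)$, where $c(X)$ is the convexity constant in (2.3) below. As far as we know, the true threshold outside Hilbert spaces has not been determined.

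In this article we show that it is
$$m_X(\lambda)=\inf\left\{\frac{\|y\|^2-\|x\|^2}{\|x-y\|^2}:\ x\ne y,\ \|(1-\lambda)x+\lambda y\|\ge\|x\|\right\}. \tag{1.4}$$
Sufficiency is elementary. For necessity, a single pair $x\mapsto y$ must be extended to a self-mapping of a convex set that satisfies the pseudononspreading inequality at *all* pairs of points, and Kirszbraun's theorem is not available. Lemma 2.3 provides this extension in every normed plane. We then close the orbit with further mappings. This shows that the same number governs quasi-nonexpansiveness, the fixed point identity and, in spaces with Opial's property, the convergence of (1.2).

We deduce that (1.3) fails, already for two mappings, in every Banach space that is not a Hilbert space. We also compute $m_X$ for Lebesgue and Schatten spaces, and show that in other spaces it can be strictly larger than $c(X)(1-\lambda)$.

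**Remark 1.1** Our counterexamples to (1.3) do not affect its use in Hilbert spaces in [3]. When $\rho_i=m_X(\lambda_i)$, we prove that $T$ does not increase distances to common fixed points, but we make no claim about the fixed point identity or convergence.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with $\dim X\ge2$, $J$ is its normalized duality mapping, and $C\subset X$ is nonempty and convex. Weights $\lambda$ lie in $(0,1)$ and constants $\rho$ in $[0,1)$. A functional $f$ *norms* $w\neq0$ if $\|f\|=1$ and $f(w)=\|w\|$. A *half-plane* is a closed half of a two-dimensional subspace, bounded by a line through $0$. The space has *Opial's property* [15] if $w_n\rightharpoonup w$ and $w'\neq w$ imply $\liminf\|w_n-w\|<\liminf\|w_n-w'\|$.

Given $S:C\to C$ and $w,w'\in C$, we write $d=w-Sw$ and $d'=w'-Sw'$.

**Definition 2.1** The mapping $S$ is *$\rho$-strictly pseudononspreading* if for all $w,w'\in C$ there is $j\in J(d')$ with
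$$\|Sw-Sw'\|^2\le\|w-w'\|^2+\rho\|d-d'\|^2+2\langle d,j\rangle. \tag{2.1}$$
It is a *$\rho$-strict pseudocontraction* if (2.1) holds with the last term deleted. It belongs to the set $\Phi_\rho(C)$ if, for all $w,w'\in C$ and all $j\in J(d')$,
$$\|Sw-Sw'\|^2\le\|w-w'\|^2+\rho\|d-d'\|^2+2\min\{0,\langle d,j\rangle\}. \tag{2.2}$$

**Remark 2.1** In a Hilbert space, (2.1) is the definition used in [3]. The sets $\Phi_\rho(C)$ increase with $\rho$, and all the counterexamples in Section 3 belong to them. Our results are therefore unchanged if (2.1) is required for every $j$, or is written with any semi-inner product compatible with the norm.

Let $c(X)$ be the largest $c\ge0$ such that
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-c\,t(1-t)\|x-y\|^2 \tag{2.3}$$
for all $x,y\in X$ and $t\in[0,1]$. The space is *2-uniformly convex* if its modulus of convexity satisfies $\inf_{0<\varepsilon\le2}\delta_X(\varepsilon)/\varepsilon^2>0$. We use three known facts.

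**Lemma 2.1**

(a) ([14]) *$X$ is 2-uniformly convex if and only if $c(X)>0$.*

(b) ([16]) *If $X$ is an $L^p$ space or a Schatten class $S_p$ with $1<p\le2$, then*
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2\qquad(x,y\in X).$$
*Equivalently, $c(X)\ge p-1$.*

(c) ([17]) *Every normed plane has a Euclidean norm $|\cdot|\ge\|\cdot\|$, vectors $u_i$ with $|u_i|=\|u_i\|=1$, and numbers $c_i>0$ such that $\sum c_i\,u_i\otimes u_i=I$. In particular, if $|e|=1$, then $|\langle e,u_i\rangle|\ge1/\sqrt2$ for some $i$.*

We call a pair $(x,y)$ *admissible* if it satisfies the constraints in (1.4), and we denote the quotient in (1.4) by $\pi(x,y)$. By convexity, admissible pairs have $\|y\|\ge\|x\|$. Together with the choice $y=(1-2/\lambda)x$, this gives
$$0\le m_X(\lambda)\le1-\lambda.$$

**Lemma 2.2** *Let $\rho\le m=m_X(\lambda)$, $\|y\|^2\le\|x\|^2+\rho\|x-y\|^2$ and $z=(1-\lambda)x+\lambda y$. Then $\|z\|\le\|x\|$ and*
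$$\lambda(m-\rho)\|x-y\|^2\le2\bigl(\|x\|-\|z\|\bigr)\bigl(\|x\|+\|x-y\|\bigr). \tag{2.4}$$

*Proof* Suppose $\|z\|>\|x\|$. Then $y\ne0$ and $(x,y)$ is admissible, so $\|y\|^2=\|x\|^2+m\|x-y\|^2$. The pair $(x,\theta y)$ is also admissible for $\theta<1$ close to $1$. Hence
$$\theta\|y\|\ge\bigl(\|x\|^2+m\|x-\theta y\|^2\bigr)^{1/2}\ge\|y\|-\sqrt m\,(1-\theta)\|y\|,$$
which contradicts $m<1$.

Now put $e=\min\{(\|x\|-\|z\|)/\lambda,\ \|x\|\}$, and let $\tilde x\in[0,x]$ be at distance $e$ from $x$. Either $\tilde x=0$, or
$$\|(1-\lambda)\tilde x+\lambda y\|\ge\|z\|-(1-\lambda)e=\|x\|-e=\|\tilde x\|.$$
In both cases $m\|\tilde x-y\|^2\le\|y\|^2-\|\tilde x\|^2$. Therefore
$$m\|x-y\|^2-2e\|x-y\|\le\rho\|x-y\|^2+2e\|x\|,$$
which gives (2.4). □

The next lemma is our main tool.

**Lemma 2.3** *Let $y\ne0$ and $\|y\|^2=\|x\|^2+\rho\|x-y\|^2$.*

(a) *There is a continuous, positively homogeneous $Q:X\to\mathbb R_+y$ with $Qx=y$ and $F(Q)=\mathbb R_+y$, such that $Q|_P\in\Phi_\rho(P)$ for every half-plane $P$ bounded by $\mathbb Ry$.*

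(b) *There is a bounded linear $\rho$-strict pseudocontraction $L:X\to X$ of rank one with $Lx=y$.*

*Proof* Put $v=y/\|y\|$, and consider the seminorm $\nu(w,d)=(\|w\|^2+\rho\|d\|^2)^{1/2}$ on $X\times X$. The function $u\mapsto\nu(w,w-uv)$ is a $\sqrt\rho$-contraction of $\mathbb R$. Let $\Psi(w)\geq\|w\|$ be its fixed point. Then
$$u-\nu(w,w-uv)\ \text{ has the same sign as }\ u-\Psi(w). \tag{2.5}$$
Clearly $\Psi$ is positively homogeneous. The triangle inequality for $\nu$ and (2.5) show that it is subadditive. It is continuous because $\Psi(w)\le\sqrt2\|w\|/(1-\sqrt\rho)$. Moreover, $\Psi(v)=1$ and $\Psi(x)=\|y\|$.

For (b), the Hahn-Banach theorem gives a linear functional $\varphi\le\Psi$ with $\varphi(x)=\Psi(x)$. Put $Lw=\varphi(w)v$. If $\varphi(w)\ge0$, then (2.5) gives $\|Lw\|\le\nu(w,w-Lw)$. The remaining case follows on replacing $w$ by $-w$.

For (a), put $Qw=\Psi(w)v$. Only (2.2) needs proof. Since $\Psi(w)=\nu(w,d)$, we have $\|Qw-Qw'\|\le\nu(w-w',d-d')$. This settles the case $\langle d,j\rangle\ge0$.

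By homogeneity, the other case reduces to the following claim. Let $w,w'\in P$ satisfy $\Psi(w)=\Psi(w')=1$, so that $d=w-v$ and $d'=w'-v$. Let $f$ norm $d'$, and suppose that
$$\alpha:=f(d')>0,\qquad\beta:=-f(d)>0.$$
Then, for all $s,t>0$,
$$\Delta:=\nu(sw-tw',sd-td')^2-(s-t)^2\ge2st\alpha\beta. \tag{2.6}$$

Write $r=\|w\|$ and $r'=\|w'\|$; both lie in $(0,1]$. Put
$$D=\|sw-tw'\|^2-(sr-tr')^2\ge0.$$
The vectors $(r,\sqrt\rho\|d\|)$ and $(r',\sqrt\rho\|d'\|)$ have Euclidean length one. Applying the reverse triangle inequality to $sd-td'$, we get
$$\Delta\ge D+2st\bigl(1-rr'-\rho\|d\|\|d'\|\bigr)\ge D+st(r-r')^2. \tag{2.7}$$

Next we show that
$$\|w+\tau w'\|=f(w)+\tau f(w')\quad\text{for some }\tau\in(-1,r]. \tag{2.8}$$
If $w'\in\mathbb Rv$, then $d'=-\alpha v$. This gives $f(v)=-1$ and $f(d)=f(w)+1\ge0$, which is false. So $d'$ points into the interior of $P$, and we can write $d=\eta d'-\sigma v$ with $\eta\ge0$. Applying $f$ gives $\sigma f(v)=\eta\alpha+\beta$, whence $|\sigma|>\eta\alpha$.

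Let $g$ norm $v$. Then $g(d)\le0$ and $g(d')\le0$. If $\sigma<0$, we would have $g(d)\ge|\sigma|-\eta\alpha>0$. Thus $\tau:=\sigma-1>-1$. From $w=\eta d'-\tau v$ we obtain $\tau\le-g(w)\le r$. With $\mu=\eta+\tau$ we have
$$w=\eta w'-\mu v,\qquad w+\tau w'=\mu d'.$$
If $\mu\le0$, the first identity gives $\Psi(w)\le\eta-\mu=-\tau<1$, a contradiction. Hence $\mu>0$, and the second identity proves (2.8).

We finish in two cases, using $\alpha+\beta=f(w')-f(w)$.

*Case 1.* Suppose $\tau\le0$. By (2.8),
$$r\le\|w+\tau w'\|+|\tau|r'=f(w)+|\tau|\bigl(r'-f(w')\bigr)\le f(w)+r'-f(w').$$
Thus $\alpha+\beta\le r'-r$, and (2.6) follows from (2.7).

*Case 2.* Suppose $\tau>0$. Put $\gamma=f(w)/r\in[-1,1]$, and let $\ell,\ell'$ norm $w,w'$, respectively. By (2.8), $\|w+\tau w'\|\le\gamma r+\tau r'$. Applying $\ell'$ and $\ell$ to this vector, and using $\tau\le r$ and $r'\le1$, we find
$$\ell'(w)\le\gamma r,\qquad \ell(w')\le r'-\frac{(1-\gamma)r}{\tau}\le\gamma r'.$$
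Let $M_1\ge M_2$ be the numbers $sr,tr'$ in decreasing order. Then $\|sw-tw'\|\ge M_1-\gamma M_2\geq0$. Since $0\le1-\gamma\le2$,
$$D\ge2(M_1-M_2)M_2(1-\gamma)+M_2^2(1-\gamma)^2\ge st\,rr'(1-\gamma)^2.$$
On the other hand,
$$\alpha+\beta\le r'-\gamma r\le|r-r'|+(1-\gamma)\min\{r,r'\}.$$
Consequently,
$$2\alpha\beta\le\tfrac12(\alpha+\beta)^2\le(r-r')^2+rr'(1-\gamma)^2,$$
and (2.7) again gives (2.6). □

To close an orbit we need two simpler kinds of mappings.

**Lemma 2.4** *Let $P$ be a half-plane in a two-dimensional subspace $E$.*

(a) *$\theta I\in\Phi_0(P)$ for $0\le\theta\le1$.*

(b) *Let $v$ be a unit vector in the interior of $P$ relative to $E$, let $f$ norm $v$, and let $e$ be a unit vector in $E\cap\ker f$. For $w=sv+te\in P$, put*
$$Rw=\begin{cases}w,&t\le0,\\ \max\{s,0\}\,v,&t\ge0.\end{cases}$$
*Then $R\in\Phi_0(P)$, and $R[\lambda]^M=R+(1-\lambda)^M(I-R)$ for every integer $M\geq1$.*

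*Proof* The mapping $R$ is well defined and continuous, because $P\cap\mathbb Rv=\mathbb R_+v$. It is piecewise linear on a convex set, and its pieces $I$, $w\mapsto f(w)v$ and $0$ have norm at most one. So $R$ is nonexpansive, as is $\theta I$. The formula for $R[\lambda]^M$ holds because $R$ is constant on each segment $[w,Rw]$.

Let $S$ be either mapping. Suppose that $g$ norms $d'$, and that $\alpha=g(d')>0$ and $\beta=-g(d)>0$. It remains to show that
$$\|Sw-Sw'\|^2+2\alpha\beta\le\|w-w'\|^2.$$
In (a), $2\alpha\beta\le(\alpha+\beta)^2\le\|d-d'\|^2\le(1-\theta^2)\|w-w'\|^2$.

In (b), write $w'=s'v+t'e$. Both $t$ and $t'$ are positive, and there are four possibilities.

- If $s,s'\ge0$, then $d$ is a positive multiple of $d'$. This contradicts $\beta>0$.
- If $s\ge0>s'$, then $d'=w'$ and $t'g(e)=\|w'\|-s'g(v)\ge\|w'\|-|f(w')|\ge0$. Since $d=te$, this also contradicts $\beta>0$.
- If $s,s'<0$, then $Rw=Rw'=0$ and $\|w-w'\|\ge\alpha+\beta$.
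- If $s<0\le s'$, then $g(e)=1$ and $\beta=|s|g(v)-t$. Hence $g(v)>0$ and $\beta\le|s|$. Applying $f$ and $g$ to $w'-w$ gives $\|w-w'\|\ge\max\{s',\alpha\}+\beta$, while $\|Rw-Rw'\|=s'$.

In the last two cases the required inequality follows by squaring. □

We now compare $m_X$ with the curvature of the norm. Call $(\xi,h,q)$ a *tangent triple* if $\xi,h\neq0$ and
$$\|\xi+th\|^2=\|\xi\|^2+qt^2+o(t^2)\qquad(t\to0).$$
Then $\xi$ and $h$ are linearly independent, and convexity gives $\|\xi+th\|\ge\|\xi\|$ for all $t$. Let $\kappa(X)$ be the infimum of $q/\|h\|^2$ over all tangent triples. The proof of Proposition 2.2 shows that such triples exist.

**Proposition 2.1** *We have*
$$c(X)(1-\lambda)\le m_X(\lambda)\le\kappa(X)(1-\lambda). \tag{2.9}$$
*If $\rho>\kappa(X)(1-\lambda)$, there are linearly independent $x,z$ of equal norm with*
$$\pi\Bigl(x,\ x+\frac{z-x}{\lambda}\Bigr)<\rho,\qquad\pi\Bigl(z,\ z+\frac{x-z}{\lambda}\Bigr)<\rho. \tag{2.10}$$

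*Proof* The lower bound is (2.3) with $t=\lambda$, applied to an admissible pair.

Take a tangent triple and put $\phi(t)=\|\xi+th\|^2$. Since $\phi$ is minimal at $0$, for each $\varepsilon>0$ there is $t\in[-\varepsilon,0]$ with $\phi(t)=\phi(t+\varepsilon)$. This equality gives $q(2t+\varepsilon)=o(\varepsilon)$. Hence both
$$\phi(t+\varepsilon/\lambda)-\phi(t)\quad\text{and}\quad\phi(t+\varepsilon-\varepsilon/\lambda)-\phi(t+\varepsilon)$$
equal $q(1-\lambda)\varepsilon^2/\lambda^2+o(\varepsilon^2)$. For $x=\xi+th$ and $z=x+\varepsilon h$, both pairs in (2.10) are admissible, and both quotients tend to $(1-\lambda)q/\|h\|^2$. The remaining assertions follow. □

Characterizations of inner product spaces by extremal convexity are classical; see Nordlander [18] and Amir [19]. We include a proof of the quantitative form that we need.

**Proposition 2.2** *Every two-dimensional subspace of $X$ has a Euclidean norm with $\kappa(X)|\cdot|\le\|\cdot\|\le|\cdot|$. In particular, $\kappa(X)\le1$, with equality if and only if $X$ is a Hilbert space.*

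*Proof* Put $\kappa=\min\{\kappa(X),1\}$. Take the norm of Lemma 2.1(c), and let $r=\min_{w\ne0}\|w\|/|w|$. By that lemma we can choose orthonormal coordinates in which $\|(1,0)\|=1$ and $r$ is attained at some $(1,t_0)$ with $|t_0|\le1$.

The convex function $g(t)=\|(1,t)\|$ satisfies $g(t)\le\sqrt{1+t^2}$ and $g(0)=1$, so $g'(0)=0$. It has a second order Taylor expansion at almost every $t$. At such a point put $\xi=(1,t)$ and $h=(0,1)-(g'/g)\xi$. With $s=1-\varepsilon g'/g$, we have
$$\|\xi+\varepsilon h\|=s\,g(t+\varepsilon/s)=g+\tfrac12g''\varepsilon^2+o(\varepsilon^2).$$
Thus $(\xi,h,gg'')$ is a tangent triple. The Euclidean distance from $(0,1)$ to $\mathbb R\xi$ is $(1+t^2)^{-1/2}$, so $\|h\|^2\ge r^2/(1+t^2)$. It follows that
$$g''(t)\ge\kappa r^2(1+t^2)^{-3/2}\quad\text{almost everywhere}.$$
The singular part of the distributional second derivative of $g$ is nonnegative. Therefore $g(t)-\kappa r^2\sqrt{1+t^2}$ is convex. Its derivative vanishes at $0$, so it is everywhere at least $1-\kappa r^2$. Evaluating at $t_0$ gives $r\ge\kappa r^2+(1-\kappa r^2)/\sqrt2$. Hence
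$$1-r\le\tfrac13(1-\kappa r^2)\le\tfrac13(1-\kappa)+\tfrac23(1-r),$$
that is, $r\ge\kappa$.

If $\kappa(X)\ge1$, every plane is Euclidean, so the parallelogram law holds in $X$. Conversely, $\kappa(X)=1$ in a Hilbert space. □

## 3 Main results

We can now determine the range of weights.

**Theorem 3.1** *Let $X$ be a real Banach space with $\dim X\ge2$. For $\rho_i$-strictly pseudononspreading self-mappings $T_1,\dots,T_N$ of a convex set $C\subset X$, let $T$ be given by* (1.1) *and put $F=\bigcap_iF(T_i)$.*

(i) *Fix the parameters $\lambda_i,\rho_i$. The inequality $\|Tx-x^*\|\le\|x-x^*\|$ holds for all such $C$ and $T_i$, all $x\in C$ and all $x^*\in F$ if and only if $\rho_i\le m_X(\lambda_i)$ for every $i$.*

(ii) *If $F\ne\emptyset$ and $\rho_i<m_X(\lambda_i)$ for every $i$, then $F(T)=F$ and $T$ is quasi-nonexpansive. If, in addition, $C$ is closed and $X$ has Opial's property, then* (1.2) *converges weakly to a point of $F$.*

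(iii) *If $m_X(\lambda)<\rho<1$, there are a half-plane $P$, a nonzero $x_0\in P$, and two finite families of continuous, positively homogeneous mappings in $\Phi_\rho(P)$ with the following properties. Each family has $0$ as its only common fixed point. Their $T$-mappings $T$ and $T'$, formed with all weights equal to $\lambda$, satisfy*
$$Tx_0=\alpha x_0\ \text{ for some }\alpha>1,\qquad T'x_0=x_0.$$
*In particular, the fixed point identity fails for $T'$, and the iteration* (1.2) *for $T$ satisfies*
$$\|x_k\|\ge\bigl(1+(1-b)(\alpha-1)\bigr)^k\|x_0\|.$$

*Proof* We start with the positive assertions. Let $x^*\in F$. Taking $w'=x^*$ in (2.1) gives
$$\|T_iw-x^*\|^2\le\|w-x^*\|^2+\rho_i\|w-T_iw\|^2.$$
For $x\in C$, put $w_0=x$ and $w_i=T_i[\lambda_i]w_{i-1}$, so that $w_N=Tx$. Set
$$D_i=\|w_{i-1}-x^*\|-\|w_i-x^*\|,\qquad e_i=\|w_{i-1}-T_iw_{i-1}\|.$$
If $\rho_i\le m_X(\lambda_i)$ for every $i$, Lemma 2.2 gives $D_i\ge0$ and
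$$\lambda_i\bigl(m_X(\lambda_i)-\rho_i\bigr)e_i^2\le2D_i\bigl(\|x-x^*\|+e_i\bigr). \tag{3.1}$$
Since $\sum_iD_i=\|x-x^*\|-\|Tx-x^*\|$, this proves sufficiency in (i).

Assume now the hypotheses of (ii). If $Tx=x$, then every $D_i$ vanishes. By (3.1) every $e_i$ vanishes, so $x\in F$. The inclusion $F\subset F(T)$ is clear.

For the iteration (1.2), we have
$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|-(1-b)\bigl(\|x_k-x^*\|-\|Tx_k-x^*\|\bigr).$$
Thus $\|x_k-x^*\|$ converges for every $x^*\in F$, and the quantities $D_i$ computed at $x_k$ tend to zero. By (3.1), so do $e_i$ and $\|w_i-x_k\|$.

We next prove the estimate
$$m_X(\lambda)\le16\,\delta_X(\varepsilon)/\varepsilon^2\qquad(0<\varepsilon\le2). \tag{3.2}$$
Take unit vectors $u,u'$ with $\|u-u'\|\ge\varepsilon$, and put $\delta=1-\|u+u'\|/2$. By convexity, the norm is at least $1-2\delta$ on $[u,u']$. Let $x$ minimize the norm on this segment, and let $y$ be an endpoint farthest from $x$. Then $(x,y)$ is admissible, $\|x-y\|\ge\varepsilon/2$ and $\|y\|^2-\|x\|^2\le4\delta$. This proves (3.2).

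As $m_X(\lambda_i)>0$, the space $X$ is uniformly convex and hence reflexive. Let $\bar x\in C$ be a weak cluster point of $\{x_k\}$, and fix $i$. We have found points $u_n\rightharpoonup\bar x$ with $u_n-T_iu_n\to0$. Pass to a subsequence along which the distances from $u_n$ to $\bar x$, $T_i\bar x$ and $T_i[\lambda_i]\bar x$ converge. Then (2.1) gives
$$\lim\|T_i\bar x-u_n\|^2\le\lim\|\bar x-u_n\|^2+\rho_i\|\bar x-T_i\bar x\|^2.$$
If $T_i\bar x\ne\bar x$, Opial's property makes $(\bar x-u_n,\ T_i\bar x-u_n)$ admissible for the weight $\lambda_i$ when $n$ is large. This forces $m_X(\lambda_i)\le\rho_i$, a contradiction. Hence every weak cluster point lies in $F$.

If $\bar x\ne\bar x'$ were two such points, Opial's property would make each of $\lim\|x_k-\bar x\|$ and $\lim\|x_k-\bar x'\|$ smaller than the other. This proves (ii).

We turn to the examples. Let $m_X(\lambda)<\rho<1$, and choose an admissible pair with $\pi(x,y)<\rho$. Then $x\ne0$. Replacing $x$ by $\theta x$, with $\theta<1$ close to $1$, makes the norm constraint in (1.4) strict. After a further small perturbation, $x$ and $y$ are linearly independent and
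$$z:=(1-\lambda)x+\lambda y\ \text{ satisfies }\ \|z\|>\|x\|,\qquad0<\pi(x,y)<\rho.$$
Let $P$ be the half-plane bounded by $\mathbb Ry$ that contains $x$. Lemma 2.3, with the constant $\pi(x,y)$, gives $Q\in\Phi_\rho(P)$ such that $Q0=0$ and $Q[\lambda]x=z$. Taking $Q$ as one member of the family and the identity as all the others proves necessity in (i).

For (iii), we turn $z$ back to the direction of $x$ with almost no loss of norm. The use of many short projections for this purpose is familiar in Hilbert spaces, for instance from [20]. For $0\le i\le n$, put
$$\xi_i=z+\frac in(x-z),\qquad v_i=\frac{\xi_i}{\|\xi_i\|},$$
and let $f_i$ norm $\xi_i$. All these points lie in the interior of $P$. For $i\ge1$, let $R_i$ be the mapping of Lemma 2.4(b) for $v_i$ and $f_i$, with the sign of $e$ chosen so that $\xi_{i-1}$ has $t>0$. Then $y$ also has $t>0$. Since $F(Q)=\mathbb R_+y$, it follows that $F(Q)\cap F(R_1)=\{0\}$.

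From $\|\xi_i\|\ge f_{i-1}(\xi_i)$ we get
$$0\le\|\xi_{i-1}\|-f_i(\xi_{i-1})\le\frac1n(f_i-f_{i-1})(x-z).$$
The right side telescopes. Thus the numbers $\varepsilon_i=1-f_i(v_{i-1})\ge0$ satisfy
$$\sum_{i=1}^n\varepsilon_i\le\frac{2\|x-z\|}{n\operatorname{dist}(0,[x,z])}.$$
For large $n$ we therefore have $R_iv_{i-1}=(1-\varepsilon_i)v_i$ and
$$R_n\cdots R_1z=\alpha_0x,\qquad\alpha_0=\frac{\|z\|}{\|x\|}\prod_{i=1}^n(1-\varepsilon_i)>1.$$
Fix such an $n$. The mapping $R_1$ sends a neighborhood of $z$ in $P$ into $\mathbb R_+v_1$. Hence there is $\eta_0>0$ such that $R_n\cdots R_1Q[\lambda]$ sends every $x+\eta y$ with $|\eta|\le\eta_0$ to a multiple of $x$ with coefficient at least $(1+\alpha_0)/2$.

Consider the $T$-mapping
$$T=R_n[\lambda]^M\cdots R_1[\lambda]^M\,Q[\lambda].$$
By Lemma 2.4(b), it converges to $R_n\cdots R_1Q[\lambda]$ uniformly on bounded sets as $M\to\infty$. So for large $M$ and $|\eta|\le\eta_0$,
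$$T(x+\eta y)=\alpha(\eta)x+\beta(\eta)y,$$
where $\alpha$ and $\beta$ are continuous, $\alpha>1$ and $|\beta|<\eta_0$. The function $\beta(\eta)-\eta\alpha(\eta)$ changes sign on $[-\eta_0,\eta_0]$. At one of its zeros, $x_0=x+\eta y$ satisfies $Tx_0=\alpha x_0$ with $\alpha=\alpha(\eta)>1$. By homogeneity, (1.2) then reads $x_{k+1}=(1+(1-a_k)(\alpha-1))x_k$.

Finally, choose an integer $K$ with $\alpha^{-1/K}\ge1-\lambda$, and $\theta\in[0,1]$ with $1-\lambda+\lambda\theta=\alpha^{-1/K}$. Appending $K$ copies of $\theta I$ to the family gives the $T$-mapping $T'=\alpha^{-1}T$, which fixes $x_0$. □

The number of mappings in (iii) depends on $X$, $\lambda$ and $\rho$. To refute (1.3), two are enough.

**Theorem 3.2** *The implication* (1.3) *is valid in $X$ if and only if $X$ is a Hilbert space.*

*More precisely, if $X$ is not a Hilbert space, then $\kappa(X)<1$, and the following holds whenever*
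$$\kappa(X)(1-\lambda)<\rho<1-\lambda.$$
*For every sufficiently small $\delta\ge0$ there are a closed convex cone $C$, mappings $T_1,T_2\in\Phi_\rho(C)$ with $F(T_1)\cap F(T_2)=\{0\}$, and a nonzero $x\in C$ such that*
$$T_2[\lambda]T_1[\lambda]x=(1+\delta)x.$$

*Proof* In a Hilbert space $c(X)=1$, so $m_X(\lambda)=1-\lambda$ and Theorem 3.1(ii) applies. Otherwise $\kappa(X)<1$ by Proposition 2.2. Take $x,z$ as in (2.10), and put
$$y_1=x+\frac{z-x}\lambda,\qquad y_2=z+\frac{(1+\delta)x-z}\lambda.$$
For $\delta=0$, the points $x,z$ lie strictly between $y_1$ and $y_2$ on a line that misses $0$. So for small $\delta\geq0$, the vectors $y_1,y_2$ are linearly independent and generate a cone $C$ containing $x$ and $z$. Also, $(x,y_1)$ and $(z,y_2)$ are admissible, with quotients in $[0,\rho)$.

The cone $C$ lies in a half-plane bounded by $\mathbb Ry_1$, and in one bounded by $\mathbb Ry_2$. Lemma 2.3 therefore gives $T_1,T_2\in\Phi_\rho(C)$ with $T_1x=y_1$, $T_2z=y_2$ and $F(T_i)=\mathbb R_+y_i$. Then $T_1[\lambda]x=z$ and $T_2[\lambda]z=(1+\delta)x$. The choice $\delta=0$ violates the fixed point identity, and $\delta>0$ violates quasi-nonexpansiveness. □

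**Theorem 3.3** *If $X$ is 2-uniformly convex, then $m_X(\lambda)>0$ for every $\lambda$. Otherwise $m_X\equiv0$, and the examples of Theorem* 3.1(iii) *exist for all $\lambda,\rho\in(0,1)$.*

*Proof* The first assertion follows from (2.9) and Lemma 2.1(a). The second follows from (3.2). □

## 4 Applications

### 4.1 Lebesgue and Schatten spaces

**Corollary 4.1** *Let $X$ be an $L^p$ space of dimension at least two, or the Schatten class $S_p$ over a Hilbert space of dimension at least two. Then*
$$m_X(\lambda)=\begin{cases}(p-1)(1-\lambda),&1\le p\le2,\\0,&2<p\le\infty.\end{cases}$$

*Proof* The space contains $\ell_p^2$ isometrically. For $p\le2$, the vectors $\xi=(1,1)$ and $h=(1,-1)$ give a tangent triple with $q/\|h\|^2=p-1$. For $p>2$, the vectors $\xi=(1,0)$ and $h=(0,1)$ give one with $q=0$. Now apply (2.9) and Lemma 2.1(b). □

Thus, for $1<p\le2$, the hypothesis in (1.3) should read
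$$\lambda_i+\frac{\rho_i}{p-1}<1,$$
and the coefficient $1/(p-1)$ cannot be decreased. Since $\ell^p$ has Opial's property [15], this condition also gives weak convergence of (1.2) on closed convex subsets of $\ell^p$, whenever a common fixed point exists. By contrast, in $\ell^{3/2}$ the values $\lambda=1/2$ and $\rho=1/3$ satisfy $\lambda+\rho<1$, yet two mappings can make the iteration diverge.

### 4.2 Relaxations of strict pseudocontractions

The same threshold describes how far the result of Browder and Petryshyn [5] extends. The last assertion below sharpens the observation in [13].

**Corollary 4.2** *The mapping $S[\lambda]$ is nonexpansive for every $\rho$-strict pseudocontraction $S:X\to X$ if and only if $\rho\le m_X(\lambda)$. If $X$ is not a Hilbert space, there is a linear strict pseudocontraction $L$ of rank one such that $\|L[\lambda]\|>1$ for every $\lambda\in(0,1)$.*

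*Proof* For sufficiency, apply Lemma 2.2 to $x=w-w'$ and $y=Sw-Sw'$. For necessity, apply Lemma 2.3(b) to the pair chosen in the proof of Theorem 3.1.

If $X$ is not a Hilbert space, take a tangent triple with $q<\|h\|^2$. Put $x=\xi$ and $y=(1+\delta)(\xi+\varepsilon h)$. Choosing first $\varepsilon>0$ and then $\delta>0$ small, we obtain $0<\pi(x,y)<1$. Let $L$ be the operator of Lemma 2.3(b) for this pair. The vector $L[\lambda]x$ lies on the line $(1+\lambda\delta)\xi+\mathbb Rh$, so its norm is at least $(1+\lambda\delta)\|x\|$. □

### 4.3 Weights beyond the convexity constant

We close by showing that Theorem 3.1(ii) can allow strictly more than Xu's inequality does.

**Proposition 4.1** *There is a normed plane $X$ with $m_X(\lambda)>c(X)(1-\lambda)$ for every $\lambda\in(0,1)$.*

*Proof* In polar coordinates, put
$$\|w\|^2=|w|^2\bigl(1+\varepsilon u(\theta)\bigr),\qquad u(\theta)=\cos4\theta+\sin8\theta.$$
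For small $\varepsilon>0$ this defines a norm that is smooth away from $0$. For $\xi,h\ne0$, let
$$G(\xi,h)=\frac1{2\|h\|^2}\,\frac{d^2}{dt^2}\Big|_{t=0}\|\xi+th\|^2.$$
Then $c(X)=\min G$, and $\kappa(X)$ is the minimum of $G$ over the tangent pairs, that is, the pairs occurring in tangent triples.

If $\xi$ and $h$ have arguments $\theta$ and $\theta+\psi$, then $G=1+\varepsilon G_1+O(\varepsilon^2)$ in $C^1$, where
$$G_1=u(\theta)+u'(\theta)\sin\psi\cos\psi+\tfrac12u''(\theta)\sin^2\psi-u(\theta+\psi).$$
Tangent pairs have $\cos\psi=O(\varepsilon)$. Where $\cos\psi=0$, the gradient of $G_1$ is $(u'''/2,-2u')$. It never vanishes, since a zero would require $\sin4\theta=\cos8\theta=0$. So for small $\varepsilon$ no tangent pair minimizes $G$, and $c(X)<\kappa(X)\le1$.

In (1.4) we may assume $\|x\|=\|z\|=1$, where $z=(1-\lambda)x+\lambda y$. Indeed, by convexity, translating the pair in the direction $x-y$ until $\|z\|=\|x\|$ does not increase $\pi(x,y)$, and we can then rescale. For such a pair, Taylor's formula gives
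$$\frac{\pi(x,y)}{1-\lambda}=\int_0^1G\bigl(x+t(y-x),h\bigr)\,2\min\Bigl\{\frac t\lambda,\frac{1-t}{1-\lambda}\Bigr\}\,dt,\qquad h=\frac{y-x}{\|y-x\|}.$$
The weight in this integral has total mass one.

Suppose $m_X(\lambda)=c(X)(1-\lambda)$. Take a minimizing sequence along which $x$, $z$ and $h$ converge. By dominated convergence, the limits satisfy $G(\xi,h)=c(X)$ for all nonzero $\xi\in[x,y]$. If $z=-x$, then $G=1$ there. If $z=x$, then $(x,h)$ is a tangent pair. In all other cases, the point of least norm in $[x,z]$ forms a tangent pair with $h$. Each possibility contradicts $c(X)<\kappa(X)\le1$. □

## References

1. Moudafi, A: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809-818 (2014)
2. Moudafi, A, Al-Shemas, E: Simultaneous iterative methods for split equality problems and applications. Trans. Math. Program. Appl. **1**, 1-11 (2013)
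3. Che, H, Li, M: A simultaneous iterative method for split equality problems of two finite families of strictly pseudononspreading mappings without prior knowledge of operator norms. Fixed Point Theory Appl. **2015**, 1 (2015)
4. Kangtunyakarn, A, Suantai, S: A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. **71**, 4448-4460 (2009)
5. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
6. Hicks, TL, Kubicek, JD: On the Mann iteration process in a Hilbert space. J. Math. Anal. Appl. **59**, 498-504 (1977)
7. Măruşter, Ş: The solution by iteration of nonlinear equations in Hilbert spaces. Proc. Am. Math. Soc. **63**, 69-73 (1977)
8. Osilike, MO, Isiogugu, FO: Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. Nonlinear Anal. **74**, 1814-1822 (2011)
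9. Berinde, V: On a useful lemma that relates quasi-nonexpansive and demicontractive mappings in Hilbert spaces. arXiv:2404.05753 (2024)
10. Cegielski, A: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023)
11. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
12. Sipoş, A: A note on the Mann iteration for $k$-strict pseudocontractions in Banach spaces. arXiv:1605.02237 (2016)
13. Berinde, V, Păcurar, M: Fixed points theorems for unsaturated and saturated classes of contractive mappings in Banach spaces. arXiv:2103.15148 (2021)
14. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
15. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
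16. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463-482 (1994)
17. John, F: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on His 60th Birthday, pp. 187-204. Interscience, New York (1948)
18. Nordlander, G: The modulus of convexity in normed linear spaces. Ark. Mat. **4**, 15-17 (1960)
19. Amir, D: Characterizations of Inner Product Spaces. Birkhäuser, Basel (1986)
20. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
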